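# THE LOCAL MAXIMA OF VARIMAX NEAR SIMPLE STRUCTURE

Claude

*Autonomous unpublished manuscript*

The local maxima of varimax, quartimax, and the orthomax criteria between them are classified for loading matrices close to perfect simple structure. If a matrix of full column rank can be rotated to perfect simple structure, every local maximum has that structure. Suppose next that the $k$ factors are of comparable strength and the structure is disturbed by an error of relative size $\varepsilon$, both row by row and in spectral norm. When $\varepsilon$ is below a constant that does not depend on the numbers of factors and variables, only three kinds of local maxima can occur: the global maximum, reflected solutions that still recover every factor, and deficient solutions that lose at least a constant times $\varepsilon^{-4}$ factors. Thus the local maximum is unique, apart from column order and signs, when $\varepsilon$ is below a constant times $1/k$, and every local maximum recovers all factors when $\varepsilon$ is below a constant times $k^{-1/4}$. Both rates are sharp. For equal clusters of fixed size and normal errors of small fixed relative size, reflected solutions exist with probability tending to one as $k$ grows. Below the second threshold, Jennrich's singular value algorithm, run first with a large parameter $\alpha$ and then with $\alpha=0$, finds the global maximum from almost every start. The constants are not evaluated.

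Key words: factor analysis, varimax, quartimax, orthomax, local maxima, simple structure, singular value algorithm, random starts.

## 1. Introduction

Let $A$ be a $p$ by $k$ loading matrix with $k\ge2$. Orthomax rotation seeks an orthogonal $T$ that maximizes $f(T)=Q(AT)$, where

$$Q(\Lambda)=\frac1{4m}\sum_j\Big[\sum_v\lambda_{vj}^4-\frac\gamma p\Big(\sum_v\lambda_{vj}^2\Big)^2\Big].\tag{1}$$

Here $m>0$ is a scale factor that has no effect on the solution. We assume throughout that $0\le\gamma\le1$. The endpoints are quartimax and varimax (Kaiser, 1958).

Jennrich's (2001) basic singular value (BSV) algorithm replaces $T$ by the orthogonal polar factor of $G+\alpha T$, where $G$ is the gradient of $f$ at $T$. He proved that for large $\alpha$ its limit points are stationary. His experiments showed much more. Randomly rotated perfect simple structure was recovered on every trial, and two different algorithms disagreed only on unstructured matrices. This raises the question an investigator most needs answered. When simple structure is present, can a rotation algorithm stop at a wrong solution, and what does such a solution look like?

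A matrix has perfect simple structure if no row has two nonzero elements. Bernaards and Jennrich (2003) showed that such a structure, when it exists, is the global orthomax solution. Local solutions have been studied by simulation (Weide & Beauducel, 2018; Nguyen & Waller, 2023) and, in small problems, by computer algebra (Fukasaku et al., 2025). The statistical theory of Rohe and Zeng (2023) concerns the global maximizer, and that of Bing et al. (2023) concerns a procedure that finds one column at a time. Closest to our work are Boumal (2024) and Jin (2026). Settling a conjecture of Zhai et al. (2020), they proved that the sum of fourth powers of the elements of an orthogonal matrix has no nonglobal local maxima. In our terms this is the case of equally strong factors and no error.

We will answer the question for arbitrary perfect simple structures of full rank, and then for all small disturbances of structures with comparable factors. The main result is Theorem 2, in which the permitted disturbance does not shrink as the number of factors grows. It shows that there are just two ways to fail, one mild and one severe, and that they require very different amounts of error. We will show that both occur as early as the theorem permits, up to constants, and that the mild one is typical in a model with normal errors. Finally, we will show that the BSV step with $\alpha=0$ removes the mild one.

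## 2. A Second Order Inequality

Let $(X,Y)=\operatorname{tr}X'Y$ and $\|X\|=(X,X)^{1/2}$. The spectral norm, trace norm, and element-wise 4-norm are $\|X\|_{\rm sp}$, $\|X\|_{\rm tr}$, and $\|X\|_4$. The product $X\cdot Y$ and the powers $X^2$ and $X^3$ are element-wise, $\operatorname{dg}X$ is the diagonal part of $X$, and $e_i$ is a coordinate vector. Let $H=I-(\gamma/p)\mathbf{11}'$. Its eigenvalues lie in $[0,1]$, and $Q(\Lambda)=(\Lambda^2,H\Lambda^2)/4m$.

Let $\Omega$ be skew-symmetric and $\Delta=\Lambda\Omega$. The first two derivatives of $Q(\Lambda e^{t\Omega})$ at $t=0$ are $(S(\Lambda),\Omega)$ and $q_\Lambda(\Omega)$, where

$$S(\Lambda)=\Lambda'(\Lambda\cdot H\Lambda^2)/m,$$

$$q_\Lambda(\Omega)=\frac1m\Big[(\Delta^2,H\Lambda^2)+2(\Lambda\cdot\Delta,H(\Lambda\cdot\Delta))+(\Lambda\cdot(\Lambda\Omega\Omega),H\Lambda^2)\Big].\tag{2}$$

The last term of (2) equals $(S(\Lambda),\Omega\Omega)$, and $G=TS(AT)$. Call $T$ a *second order point* if $S(AT)$ is symmetric and $q_{AT}(\Omega)\le0$ for every skew-symmetric $\Omega$. Every local maximizer is a second order point.

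Let $\Lambda_0$ have perfect simple structure, and let $P=T^2$, which is doubly stochastic. Then $(\Lambda_0T)^2=\Lambda_0^2P$, so

$$Q(\Lambda_0T)=\tfrac14(P,CP),\qquad S(\Lambda_0T)=T'(T\cdot CP),$$

where

$$C=(\Lambda_0^2)'H\Lambda_0^2/m=\operatorname{diag}(c)-bb'.$$

Here $mc_i$ is the sum of fourth powers in column $i$ of $\Lambda_0$, and $b_i$ is $(\gamma/pm)^{1/2}$ times its sum of squares. Note that $C$ is nonnegative definite and has no positive off-diagonal element.

Write $\langle x,y\rangle=x'Cy$ and $|x|^2=\langle x,x\rangle$. Define the probability vectors $y_j=Pe_j$ and $z_i=\sum_lP_{il}y_l$. The signs in $C$ give

$$\langle e_i,y_j\rangle\le C_{ii}P_{ij}.\tag{3}$$

We will use the directions

$$\Omega_{ij}=T'e_ie_j'-e_je_i'T,$$

which turn column $j$ in the plane it spans with factor $i$. These directions, and the idea of testing them at a largest element, appear in Jin (2026). They satisfy $\|\Omega_{ij}\|^2=2(1-P_{ij})$ and $\|\Omega_{ij}\|_{\rm tr}=2(1-P_{ij})^{1/2}$. In the Appendix we show that for every orthogonal $T$, stationary or not,

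$$q_{\Lambda_0T}(\Omega_{ij})+T_{ij}(S(\Lambda_0T),\Omega_{ij})\ge\nu_{ij},\tag{4}$$

where

$$\nu_{ij}=2P_{ij}|e_i-y_j|^2-\langle e_i-y_j,\,z_i-y_j\rangle.$$

When $a=P_{ij}<1$, define probability vectors $\tilde y$ and $\tilde z$ by

$$y_j=ae_i+(1-a)\tilde y,\qquad z_i=ay_j+(1-a)\tilde z.\tag{5}$$

Thus $\tilde y_i=0$, and $\tilde z$ is the average of the $y_l$, $l\ne j$, with weights $P_{il}/(1-a)$.

## 3. Perfect Simple Structure

**Lemma 1.** Let $C$ be nonnegative definite with positive diagonal and nonpositive off-diagonal elements. If $P$ is doubly stochastic and not a permutation matrix, then some $\nu_{ij}>0$.

*Proof.* Among pairs with $0<P_{ij}<1$, choose one that maximizes $\langle e_i,y_j\rangle$. Rescale $C$ so that $C_{ii}=1$, and let $a=P_{ij}$ and $\beta=\langle e_i,y_j\rangle$.

If $P_{il}>0$, every nonzero element of column $l$ is less than one. Hence $\langle e_i,y_l\rangle\le\beta$ and $|y_l|^2=\sum_nP_{nl}\langle e_n,y_l\rangle\le\beta$. Using convexity and (3),

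$$|y_j|^2\le\beta,\qquad|\tilde z|^2\le\beta,\qquad\langle e_i,\tilde z\rangle\le\beta,\qquad0\le\beta\le a.$$

Write $y_j=\beta e_i+h$ and $\tilde z=te_i+g$ with $\langle e_i,h\rangle=\langle e_i,g\rangle=0$. Then $t\le\beta$, $|h|^2=s(1-\beta)$ for some $s$ in $[0,\beta]$, and

$$|g|^2\le\beta-t^2\le\beta(1-\beta)+2\beta(\beta-t).$$

By (5),

$$\frac{\nu_{ij}}{1-a}=\frac{2a}{1-a}\big[(1-\beta)^2+|h|^2\big]+(1-\beta)(\beta-t)+\langle h,g\rangle-|h|^2.$$

Now use $1-a\le1-\beta$ and $\langle h,g\rangle\ge-\frac12s-\frac12(1-\beta)|g|^2$. Dropping the nonnegative term $(1-\beta)^2(\beta-t)$ leaves

$$\frac{\nu_{ij}}{1-a}\ge2a(1-\beta)+s\big(2a+\beta-\tfrac32\big)-\tfrac12\beta(1-\beta)^2.$$

The right side is linear in $s$. At $s=0$ it is at least $\frac32a(1-\beta)$. At $s=\beta$ it is $2(a-\beta)+2\beta^2-\frac12\beta^3$. Both are positive. □

**Theorem 1.** If $A$ has full column rank and has a rotation with perfect simple structure, then every second order point $T$ is a global maximizer of $f$, and $AT$ has perfect simple structure.

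*Proof.* We may take $A=\Lambda_0$. Every column has at least one and fewer than $p$ nonzero elements, so $C_{ii}>0$ by the Cauchy–Schwarz inequality. At a second order point, (4) makes every $\nu_{ij}\le0$. By Lemma 1, $T$ is a signed permutation matrix. All of these give the same value of $f$, and a global maximizer is among them. □

The numbers of variables per factor and their loadings are arbitrary, so Kaiser's row normalization is covered. The bound $\gamma\le1$ cannot be raised. To see this, note that

$$q_{\Lambda_0}(\Omega)=\sum_{i\ne j}(C_{ij}-C_{ii})\,\omega_{ij}^2,\tag{6}$$

where the $\omega_{ij}$ are the elements of $\Omega$. With $p-1$ unit loadings on one factor and one on a second, this is $[\gamma(p-2)^2/p-p]\,\omega_{12}^2/m$. For any $\gamma>1$ and large $p$, the perfect structure is not even a local maximum.

## 4. Less Than Perfect Simple Structure

For a matrix $N$ with $p$ rows, let $|N|_m$ be the larger of its greatest row length and $\|N\|_{\rm sp}/\sqrt m$. This is a norm, and $|NX|_m\le|N|_m\|X\|_{\rm sp}$. Rotating $A$ in advance only relabels the problem, so assume

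$$A=\Lambda_0+N,\qquad|\Lambda_0|_m\le1,\qquad C_{ii}\ge\kappa\ \text{ for all }i,\qquad|N|_m\le\varepsilon,\tag{7}$$

where $\Lambda_0$ has perfect simple structure.

The conditions on $\Lambda_0$ are what we mean by comparable factors. Its loadings are at most one in absolute value, its column sums of squares are at most $m$, and each column contributes at least $\kappa/4$ to (1). In particular, each column has a loading of size at least $\sqrt\kappa$. For $m$ unit loadings per factor, as in Jennrich's experiments, one may take $\kappa=1/2$ for all $k$. The error $N$ may contain cross loadings, sampling error, and the effects of small factor correlations.

**Theorem 2.** For each $\kappa>0$ there are positive constants $\varepsilon_0$ and $K$, depending only on $\kappa$, with the following property. If (7) holds with $0<\varepsilon\le\varepsilon_0$, then $f$ has a global maximizer $T^*$ with $\|T^*-I\|_{\rm sp}\le K\varepsilon$. After the order and signs of its columns are adjusted, every second order point $T$ is of one of three kinds.

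(a) *Global.* $T=T^*$.

(b) *Reflected.* $T=U(I-2uu')$, where $u$ is a unit vector and $\|U-I\|_{\rm sp}\le K\varepsilon$. Every column satisfies $\|Te_j-e_j\|\le K\varepsilon^{1/3}$. This kind requires $k\ge1/(K\varepsilon)$.

(c) *Deficient.* There is a set of at least $1/(K\varepsilon^4)$ columns in which every loading of $AT$ is at most $K\sqrt\varepsilon$ in absolute value. Every other column satisfies $\|Te_j-e_j\|\le K\varepsilon$.

Points of kinds (b) and (c) are not global maximizers. The smallest eigenvalue of $S(AT)$ is at least $\kappa/2$ in case (a), at most $-\kappa/3$ in case (b), and at most $K\varepsilon^{1/3}$ in absolute value in case (c).

There are several consequences under these assumptions. If $Kk\varepsilon<1$, there is only one local maximum apart from order and signs. If $Kk\varepsilon^4<1$, every local maximum recovers every factor. For any $k$, a local maximum loses either no factors or a great many, and it never blends just a few. Finally, the kind of solution reached can be read from one eigenvalue of a matrix that is already computed to test convergence.

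## 5. Derivation of the Classification

In this section the constants in $O(\cdot)$ depend only on $\kappa$. From (7), $\kappa\le c_i\le1$, $\|C\|_{\rm sp}\le1$, and $p\ge m\sum c_i\ge mk\kappa$. Hence $b_i^2\le m/p=O(1/k)$.

Three sets of bounds are derived in the Appendix. First, if $|\Lambda|_m$ and $|\tilde\Lambda|_m$ are at most 2 and $|\Lambda-\tilde\Lambda|_m\le\eta$, then

$$\|S(\Lambda)-S(\tilde\Lambda)\|_{\rm sp}=O(\eta),\qquad|q_\Lambda(\Omega)-q_{\tilde\Lambda}(\Omega)|=O(\eta)\|\Omega\|^2.\tag{8}$$

Second, for orthogonal $T$ and $U$,

$$\begin{aligned}f(U)&\ge f(T)+(G,U-T)-O(1/k)\|U-T\|^2,\\ q_{AT}(\Omega)&\ge(S(AT),\Omega\Omega)-O(1/k)\|\Omega\|^2.\end{aligned}\tag{9}$$

Third, if $\operatorname{row}X$ and $\operatorname{col}X$ are the greatest row and column lengths of $X$,

$$\|X^3\|_{\rm sp}\le\max|X_{ij}|\;\operatorname{row}X\;\operatorname{col}X.\tag{10}$$

We also need a perturbation bound for polar factors. The subscripts $R\bullet$ and $\bullet R$ select the rows and the columns in a set $R$.

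**Lemma 2.** Let $US=D+E$, where $U$ is orthogonal, $S$ is symmetric with eigenvalues at least $-\kappa/4$, and $D$ is diagonal with $D_{ii}\ge\kappa/2$ for $i$ in $R$. Then

$$\|(U-I)_{R\bullet}\|_{\rm sp}=\|(U-I)_{\bullet R}\|_{\rm sp}\le\frac4\kappa\big(\|E_{R\bullet}\|_{\rm sp}+\|E_{\bullet R}\|_{\rm sp}\big).$$

*Proof.* Let $X=U-I$. The equality follows from $X'=-U'X$. Since $S=(D+E)'U$, we have $DX+XS=E-E'U$. The rows in $R$ of this equation have the unique solution

$$X_{R\bullet}=\int_0^\infty e^{-tD_{RR}}(E-E'U)_{R\bullet}\,e^{-tS}\,dt,$$

which gives the bound. □

*Proof of Theorem 2.* Let $T$ be a second order point, $S=S(AT)$, and $S_0=S(\Lambda_0T)$. By (4) and (8),

$$\nu_{ij}\le O(\varepsilon)(1-P_{ij})+T_{ij}(S_0-S,\Omega_{ij})\le O(\varepsilon)(1-P_{ij})^{1/2}.\tag{11}$$

*Step 1. A neighborhood of the identity.* By (6) and (8), there is a small $\rho>0$, depending only on $\kappa$, such that

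$$q_{AW}(\Omega)\le-\tfrac12\kappa\|\Omega\|^2$$

whenever $W$ is orthogonal, $\|W-I\|_{\rm sp}\le3\rho$, and $\varepsilon\le\rho$. Let $\mathcal B$ be the set of orthogonal $W$ with $\|W-I\|_{\rm sp}\le\rho$. Two points of $\mathcal B$ are joined by an arc $We^{t\Omega}$ that stays within $3\rho$ of $I$, and $f$ is strictly concave on this arc. Thus $\mathcal B$ contains at most one stationary point.

*Step 2. Bounded $k$.* Fix any $k_0$ and let $k\le k_0$. The matrices $C$ of Lemma 1 with diagonal in $[\kappa,1]$ form a compact set. By (11), any limit of pairs $(C,T)$ as $\varepsilon\to0$ has all $\nu_{ij}\le0$. Lemma 1 therefore shows that for $\varepsilon$ small enough, depending on $\kappa$ and $k_0$, the adjusted $T$ is in $\mathcal B$. Write $T=e^\Omega$ with $\Omega$ small. The concavity in Step 1 gives

$$\tfrac12\kappa\|\Omega\|^2\le(S(A),\Omega)=(S(A)-S(\Lambda_0),\Omega)\le O(\varepsilon)\sqrt{k_0}\,\|\Omega\|.$$

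So $\|T-I\|_{\rm sp}=O(\varepsilon)$ when $k_0$ depends only on $\kappa$. In Steps 3 to 6 we may therefore assume that

$$\delta=\varepsilon+1/k$$

is smaller than any required constant.

*Step 3. Every element of $P$ is near zero or one.* Let $a=P_{ij}<1$. By (5), $\nu_{ij}=(1-a)^2\Phi$, where

$$\Phi=2a|e_i-\tilde y|^2-\langle e_i-\tilde y,\tilde z-y_j\rangle.$$

Only probability vectors appear here, so replacing $C$ by $\operatorname{diag}(c)$ changes $\Phi$ by $O(1/k)$. Hence

$$\Phi\ge3ac_i+(3a-1)\sum_nc_n\tilde y_n^2-c_i\tilde z_i-O(1/k).\tag{12}$$

Note that $\tilde z_i\le\max_{l\ne j}P_{il}$ and $(1-a)\sum_nc_n\tilde y_n^2\le\max_{n\ne i}c_nP_{nj}$.

If $a\ge1/3$, then $\Phi\ge(4a-1)c_i-O(1/k)\ge\kappa/4$. Thus

$$\nu_{ij}\ge\tfrac14\kappa(1-P_{ij})^2\qquad\text{whenever }P_{ij}\ge1/3,\tag{13}$$

the case $P_{ij}=1$ being trivial. By (11), these elements satisfy $1-P_{ij}=O(\varepsilon^{2/3})$. No row or column has two of them. Adjust the columns so that they are the $P_{ii}$ with $i$ in a set $R$, and so that these $T_{ii}$ are positive. Let $J$ be the complement of $R$, and let $r$ be its size.

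Let $h$ be the largest value of $c_iP_{ij}$ among the remaining elements. If it is attained in a row or column belonging to $R$, then $h\le\max_{i\in R}(1-P_{ii})$. Otherwise (12) gives $\Phi\ge3h-h-h-O(1/k)$ at that element, and (11) gives $h=O(\delta)$. In either case

$$h\le\max_{i\in R}(1-P_{ii})+O(\delta),\tag{14}$$

where an empty maximum is zero. Let $\tilde T$ be $T$ with the $T_{ii}$, $i\in R$, replaced by zero. All elements of $\tilde T$ are $O(\delta^{1/3})$.

*Step 4. The eigenvalues of $S$.* Let $D$ be diagonal, with $D_{ii}=T_{ii}(CP)_{ii}\ge\kappa/2$ on $R$ and $D_{ii}=0$ on $J$. Then $TS=D+E$, where

$$E=\operatorname{diag}(c)\,\tilde T^3-\operatorname{diag}(b)\,\tilde T\operatorname{diag}(P'b)+T(S-S_0).\tag{15}$$

By (8) and (10), $\|E\|_{\rm sp}=O(\delta^{1/3})$. Comparing singular values, $S$ has $r$ eigenvalues of size $O(\delta^{1/3})$ and $k-r$ of size at least $\kappa/3$.

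Apply the second part of (9) to a rotation in the plane of two eigenvectors. It shows that the sum of any two eigenvalues is at least $-O(1/k)$. So either all eigenvalues are at least $-O(\delta^{1/3})$, or $r=0$ and exactly one is negative. The second possibility is treated in Step 5.

Under the first, Lemma 2 applies. Let $\xi=\|(T-I)_{R\bullet}\|_{\rm sp}$. Both $\tilde T_{R\bullet}$ and $\tilde T_{\bullet R}$ have spectral norm at most $2\xi$. The rows of the former and the columns of the latter have length $O(\varepsilon^{1/3})$. By (10) and (15),

$$\xi\le O(\varepsilon^{2/3}+1/k)\,\xi+O(\varepsilon).$$

Hence

$$\|(T-I)_{R\bullet}\|_{\rm sp}=\|(T-I)_{\bullet R}\|_{\rm sp}=O(\varepsilon).\tag{16}$$

If $r=0$, then $T$ is in $\mathcal B$. The case $r>0$ is treated in Step 6.

*Step 5. Reflected solutions.* Let $u$ be a unit eigenvector for the negative eigenvalue, and let $U=T(I-2uu')$. Then $G=U[(I-2uu')S]$, and the second factor is positive definite. Thus $U$ is the polar factor of $G$. Because $r=0$, (10) gives $\|\tilde T^3\|_{\rm sp}=O(\varepsilon)$. By (15) and Lemma 2, $\|U-I\|_{\rm sp}=O(\delta)$. Therefore

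$$\|T-I\|_{\rm tr}\le2+O(k\delta)=O(1+k\varepsilon).$$

Moreover, $\det T=-1$, so $T$ has the eigenvalue $-1$, and

$$2\le\operatorname{tr}(I-T)\le\sum_i(1-P_{ii})\le2\|T-I\|_{\rm tr}.$$

The matrix $\sum_iT_{ii}\Omega_{ii}=(T-I)'\operatorname{dg}T-(\operatorname{dg}T)(T-I)$ has trace norm at most $2\|T-I\|_{\rm tr}$. Summing (13) and the first inequality of (11) over the diagonal gives

$$\frac\kappa k\le\frac\kappa4\sum_i(1-P_{ii})^2\le O(\varepsilon)(1+k\varepsilon).$$

It follows that $k\varepsilon$ is bounded below by a positive constant. Thus $\delta=O(\varepsilon)$, and $T$ is as described in (b). It is not a global maximizer, because (9) gives

$$f(U)-f(T)\ge-2u'Su-O(1/k)>0.$$

*Step 6. Deficient solutions.* Here a single direction $\Omega_{ij}$ is of no use, since its curvature may be far smaller than the error in (11). We will average over all such directions within $J$.

By (16), $T_{JJ}$ is within $O(\varepsilon)$ of an $r$ by $r$ orthogonal matrix $V$ in spectral norm. The columns of $AT$ in $J$ form a matrix

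$$Z=X+Y,\qquad X=(\Lambda_0)_{\bullet J}V,\qquad|Y|_m=O(\varepsilon).$$

Since $Q$ is a sum over columns, $q_Z(\Omega)\le0$ for every $r$ by $r$ skew-symmetric $\Omega$. For the averaging argument, let $P$, $C$, $\Omega_{ij}$, and $\nu_{ij}$ refer to $V$ and $(\Lambda_0)_{\bullet J}$. Put

$$\theta=\max P_{ij}=O(\delta^{2/3}),\qquad F=\|P\|^2\ge1,\qquad L=V'V^3.$$

Then $\|L\|_{\rm sp}\le1$ and $\|L\|^2\le\theta F$. Let $\Omega=\sum\pm V_{ij}\Omega_{ij}$ with independent, equally likely signs. Direct calculation gives

$$\mathrm E\,\Omega\Omega=L+L'-2I,\qquad\sum P_{ij}V_{ij}\Omega_{ij}=L-L'.$$

Consider $X$ first. Since $\sum_jP_{ij}y_j=z_i$,

$$\sum P_{ij}\nu_{ij}=2\sum P_{ij}^2|e_i-y_j|^2-\sum|y_j|^2+\sum|z_i|^2.$$

By (3), $|e_i-y_j|^2\ge(1-2\theta)C_{ii}$ and $\sum|y_j|^2\le\sum C_{ii}P_{ij}^2$. The right side is therefore at least $(1-4\theta)\kappa F$. Also $\|S(X)\|^2=\|V\cdot CP\|^2\le\theta F$. Using (4),

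$$\mathrm E\,q_X(\Omega)=\sum P_{ij}\,q_X(\Omega_{ij})\ge(1-4\theta)\kappa F-2\theta F\ge\tfrac12\kappa F.\tag{17}$$

To pass from $X$ to $Z$, define for any $p$ by $r$ matrix $W$

$$[W]=\|W\|_4+\|\mathrm E(W\Omega)^2\|^{1/2}+\|W\,\mathrm E\,\Omega\Omega\|_4.$$

Each term of (2) contains $\Lambda$ four times. Replace these by $W_1,\dots,W_4$ and take expectations. Since $\|H\|_{\rm sp}\le1$, the Cauchy–Schwarz inequality bounds each result in absolute value by $2[W_1][W_2][W_3][W_4]/m$.

We bound $[X]$ and $[Y]$ using $\|P\|_{\rm sp}\le1$ and

$$\mathrm E(W\Omega)^2\le2(WV')^2P+2W^2P'P,\qquad\|WM\|_4^4\le m|W|_m^4\|M\|_{\rm sp}^2\|M\|^2.$$

The first inequality is element-wise and follows from the definition of $\Omega_{ij}$. The second bounds a sum of fourth powers by the largest square times the sum of squares. Perfect simple structure gives $(XV')^2P=X^2$ and $\|X\|_4^4\le mF$. Taking $M=L,L'$ for $X$, and $M=I,V',L,L'$ for $Y$, we obtain

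$$[X]^4=O(mF),\qquad[Y]^4=O(mr\varepsilon^4).$$

Let $\tau=r^{1/4}\varepsilon$. If $\tau\le1$, expanding $Z=X+Y$ and using (17) and $F\ge1$ gives

$$0\ge\mathrm E\,q_Z(\Omega)\ge\big(\tfrac12\kappa-O(\tau)\big)F.$$

Thus $r\varepsilon^4$ is bounded below by a positive constant.

Since $k\ge r$, we now have $\delta=O(\varepsilon)$. By (14) and (16), all elements of $T_{\bullet J}$, and hence of $Z$, are $O(\sqrt\varepsilon)$. So $T$ is as described in (c). It is not a global maximizer, because $Q(Z)=O(\varepsilon)r$, whereas (8) gives

$$Q(ZV')=\tfrac14\operatorname{tr}S(ZV')\ge\tfrac14r(\kappa-O(\varepsilon)).$$

*Step 7. The global maximum.* A global maximizer exists, and it cannot fall under Step 5 or Step 6. After adjustment it is therefore within $O(\varepsilon)$ of $I$, and it is the only stationary point $T^*$ in $\mathcal B$. By (8), $S(AT^*)$ is within $O(\varepsilon)$ of $\operatorname{dg}C$ in spectral norm. This gives the eigenvalue bound in case (a), and Step 4 gives the other two. □

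## 6. Showing that Both Rates Are Sharp

**Theorem 3.** There are matrices satisfying (7) with $\kappa=1/2$ that have the following strict nonglobal local maximizers for every $\gamma$ in $[0,1]$.

(i) If $20/k\le\varepsilon<1$, a maximizer of the form $I-2uu'$.

(ii) If $(8/k)^{1/4}\le\varepsilon\le.4$, a maximizer for which at least $2\varepsilon^{-4}$ columns have no loading larger than $\varepsilon$ in absolute value. Two variables per factor suffice.

*Proof.* (i) Let $m=1$, $u=\mathbf 1/\sqrt k$, $A=I-\varepsilon uu'$, and $T=I-2uu'$. Then $\Lambda=AT=I-s\mathbf{11}'$ with $s=(2-\varepsilon)/k\le.1$. The matrix $S(\Lambda)$ is a combination of $I$ and $\mathbf{11}'$, so $T$ is stationary.

The matrix $H\Lambda^2$ is $(1-2s)I$ plus a multiple of $\mathbf{11}'$. The multiple contributes nothing to (2), because $\|\Lambda\Omega\|^2+(\Lambda,\Lambda\Omega\Omega)=0$. Hence

$$q_\Lambda(\Omega)\le3\|\operatorname{dg}\Delta\|^2+2s^2\|\Omega\|^2+(1-2s)(1-s)\operatorname{tr}(\Lambda\Omega\Omega).$$

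Since $\|\Omega u\|^2\le\frac12\|\Omega\|^2$,

$$\|\operatorname{dg}\Delta\|^2=\frac{(2-\varepsilon)^2}k\|\Omega u\|^2\le\frac2k\|\Omega\|^2,$$

$$\operatorname{tr}(\Lambda\Omega\Omega)=(2-\varepsilon)\|\Omega u\|^2-\|\Omega\|^2\le-\frac\varepsilon2\|\Omega\|^2.$$

Thus $q_\Lambda(\Omega)\le(6.4/k-.36\,\varepsilon)\|\Omega\|^2$, which is negative definite. The columns of $A$ and $\Lambda$ have the same length and constant off-diagonal elements, and $A$ has the larger dominant diagonal. Hence $f(I)>f(T)$.

(ii) Choose a power of two $r$ with $2\le r\varepsilon^4<4$. Then $2r\le k$. Let $V$ be an $r$ by $r$ orthogonal matrix with elements $\pm r^{-1/2}$, let $T=\operatorname{diag}(I,V)$, and let $\lambda=(1-\varepsilon^2)^{1/2}$. Let $J$ be the last $r$ indices, $R$ the others, and $i^*=k-r+i$. Form $\Lambda$ from

- the rows $(e_i\pm\varepsilon e_{i^*})'$ for $i\le r$,
- two copies of $e_i'$ for $r<i\le k-r$,
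- two copies of each row of $(0,\ \lambda V)$.

Then $A=\Lambda T'$ satisfies (7) with $m=2$, the terms containing $\pm\varepsilon$ making up $N$. Since $A'A=2I$, all orthomax criteria differ by constants, and we may take $\gamma=0$. Now $S(\Lambda)=\operatorname{diag}(I,sI)$ with $s=\varepsilon^4+\lambda^4/r$, and

$$q_\Lambda(\Omega)=6\varepsilon^2\sum_{i\le r}\omega_{ii^*}^2-\|\Omega_{RR}\|^2-(1+s)\|\Omega_{RJ}\|^2-\Big(\varepsilon^4-\frac{2\lambda^4}r\Big)\|\Omega_{JJ}\|^2.$$

This is negative definite. The nonzero loadings in $J$ have size $\varepsilon$ or $\lambda r^{-1/2}<\varepsilon$. Finally, $f(I)>f(T)$ because $\lambda^4>s$. □

In the first example, reflection in the direction of least variance costs so little that no small rotation repairs it. The same reflection arises in Procrustes rotation with a prescribed determinant (Kabsch, 1978). The error-free stationary point $I-2uu'$ is familiar from work on almost Hadamard matrices (Banica & Nechita, 2013). In the second example, the lost columns align with the cross loadings of variables that belong to other factors.

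## 7. Random Errors

Reflected solutions do not need contrived errors. Consider the pattern used in Jennrich's experiments, with a small amount of normal error added.

**Theorem 4.** Fix an integer $m\ge1$. Let $\Lambda_0=I_k\otimes\mathbf 1_m$, and let the elements of $N$ be independent normal variables with mean zero and variance $\sigma^2/k$. For every sufficiently small fixed $\sigma>0$, the probability that $f$ has a nonglobal local maximizer of the reflected kind tends to one as $k\to\infty$.

The proof is in the Appendix. Its idea is that the cheapest reflection of $T^*$ is spread over all factors. To become a mere sign change it must concentrate on one factor, and the first stage of concentration loses more than it gains.

## 8. Convergence of the BSV Algorithm to the Global Maximum

**Theorem 5.** Given $A$, let $\alpha$ be sufficiently large. The following hold for almost every orthogonal starting value.

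(i) Under the assumptions of Theorem 1, the BSV algorithm converges to perfect simple structure.

(ii) Under the assumptions of Theorem 2, with $\varepsilon_0$ reduced if necessary and $Kk\varepsilon^4<1$, it converges to a point of kind (a) or (b). Restarted from that point with $\alpha=0$, it converges to a global maximizer.

*Proof.* Let $T^+$ be the update of $T$. It maximizes $(G+\alpha T,\,\cdot\,)$ over orthogonal matrices (Cliff, 1966), and $(T,T^+-T)=-\frac12\|T^+-T\|^2$. Thus, as in Jennrich (2001), for large $\alpha$

$$f(T^+)-f(T)\ge\|T^+-T\|^2.$$

Because $(T^+)'(G+\alpha T)$ is symmetric, the skew-symmetric parts of $S(AT)$ and $S(AT^+)$ are bounded by a constant times $\|T^+-T\|$. For a polynomial on the orthogonal group, these two inequalities imply convergence of the whole sequence to a stationary point (Attouch, Bolte, & Svaiter, 2013, Theorem 2.9).

At a stationary point, let $\mathcal H$ be the symmetric operator of the quadratic form $q_{AT}$, and let $\mathcal A\Omega=\frac12(S\Omega+\Omega S)+\alpha\Omega$. For large $\alpha$, $\mathcal A$ is positive definite. Differentiating the symmetry condition on $(T^+)'(G+\alpha T)$ shows that the derivative of the update is $I+\mathcal A^{-1}\mathcal H$. This has an eigenvalue greater than one unless $T$ is a second order point.

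As $\alpha\to\infty$ the update tends to the identity map together with its derivative, so for large $\alpha$ the derivative is everywhere nonsingular. For such a map, the starting values that converge to fixed points having an eigenvalue of modulus greater than one form a set of measure zero (Lee et al., 2019, Theorem 2). Theorems 1 and 2 now give (i) and the first part of (ii).

Now let $\alpha=0$. A point of kind (a) is fixed because $S$ is positive definite. From a point of kind (b), the first step gives the matrix $U$ of Step 5, which is in $\mathcal B$. In this case $1/k=O(\varepsilon)$.

For any $T$ in $\mathcal B$, (15) holds with $R$ the full index set, and $\|E\|_{\rm sp}=O(\varepsilon+\rho^3)$. By Lemma 2, the update maps $\mathcal B$ into itself when $\rho$ and then $\varepsilon_0$ are small enough. The singular values of $G$ there are at least $\kappa/3$, so $(G,T^+-T)\ge\frac16\kappa\|T^+-T\|^2$. By (9), $f$ increases by at least $\frac17\kappa\|T^+-T\|^2$. Hence the steps tend to zero and every limit point is stationary. By Step 1, the iterates converge to $T^*$. □

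## 9. Discussion

Near a perfect simple structure with comparable factors, uniqueness of the varimax solution and reliability of its interpretation are different matters. The first can fail at errors of order $1/k$. The second survives to errors of order $k^{-1/4}$, and its failure is conspicuous, since many columns are left without a salient loading.

The results also give the parameter $\alpha$ a second role. A large value makes the BSV algorithm a local method, and a local method can be caught at a reflected solution. The step with $\alpha=0$ changes the sign of the determinant and escapes. This suggests trying one such step at the end of any orthomax run and keeping it if the criterion increases.

There are limitations. We have not evaluated $\varepsilon_0$ and $K$, so Theorem 2 is not yet a numerical test for a given data set. Jennrich's contaminated example, which adds .2 to every loading, has $|N|_m=2$ and is outside its scope, as are strongly correlated factors in general. Theorems 3 and 4 show that nonglobal maxima exist, but not how often random starts reach them. Theorem 5 does not cover the use of $\alpha=0$ from the start.

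## 10. Appendix

### 10.1. Derivation of Inequality (4)

Let $M=CP$ and $B=T\Omega$. Differentiating $\frac14(P,CP)$ twice along $Te^{t\Omega}$ gives

$$q_{\Lambda_0T}(\Omega)=2(T\cdot B,C(T\cdot B))+(M,B^2)+(T\cdot M,T\Omega\Omega).$$

At $T=I$ this is (6). Now take $\Omega=\Omega_{ij}$, $w=T_{ij}$, and $a=w^2$. Then

$$B=e_ie_j'-Te_je_i'T,\qquad B^2=(1-2a)e_ie_j'+Pe_je_i'P,$$

$$T\Omega\Omega=2we_ie_j'-e_ie_i'T-Te_je_j'-wB.$$

Therefore

$$(M,B^2)=(1-2a)\langle e_i,y_j\rangle+\langle y_j,z_i\rangle,$$

$$(T\cdot M,T\Omega\Omega)=2a\langle e_i,y_j\rangle-\langle e_i,z_i\rangle-|y_j|^2-w(S(\Lambda_0T),\Omega).$$

Their sum is $-\langle e_i-y_j,z_i-y_j\rangle-w(S(\Lambda_0T),\Omega)$. The remaining term is a sum of nonnegative contributions from the columns of $T\cdot B$. Column $j$ is $w(e_i-y_j)$ and contributes $2a|e_i-y_j|^2$. This proves (4).

### 10.2. The Perturbation Bounds

The Cauchy–Schwarz inequality gives the known bound

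$$\|X\cdot Y\|_{\rm sp}\le\operatorname{row}X\,\operatorname{col}Y$$

(Horn & Johnson, 1991, chap. 5). Applied to $X^2$ and $X$, it gives (10).

For (8), write

$$S(\Lambda)=\frac1m\Lambda'\Lambda^3-\frac\gamma{mp}\Lambda'\Lambda\operatorname{dg}(\Lambda'\Lambda).$$

Replace the four occurrences of $\Lambda$ in each term by $\Lambda_1,\dots,\Lambda_4$ with $|\Lambda_n|_m\le1$. The first term then has spectral norm at most one, and the second at most $m/p=O(1/k)$.

Make the same replacement in (2). The elements of $\Lambda_n$ are at most one in size, those of $H(\Lambda_3\cdot\Lambda_4)$ are at most two, $\|\Lambda_n\Omega\|\le\sqrt m\|\Omega\|$, and $\|\Omega\Omega\|_{\rm tr}=\|\Omega\|^2$. So every term is $O(\|\Omega\|^2)$. Thus $S$ and $q$ come from bounded four-linear maps, and changing one argument at a time gives (8).

For (9), write

$$f(X)=\frac1{4m}\|AX\|_4^4-\frac\gamma{4mp}\sum_j\|AXe_j\|^4.\tag{18}$$

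This is a difference of two convex functions. On the convex set of matrices with columns of length at most one, the second derivative of the subtracted function in a direction $Y$ is at most $3\|A\|_{\rm sp}^4\|Y\|^2/(mp)=O(1/k)\|Y\|^2$. Both parts of (9) follow.

### 10.3. Proof of Theorem 4

Constants may now depend on $m$, but not on $\sigma$ or $k$. All statements hold with probability tending to one, and matrix errors are in spectral norm. We use three standard facts (Anderson, Guionnet, & Zeitouni, 2010; Vershynin, 2018).

1. The norm bounds for normal matrices give $|N|_m\le3\sigma$, so Theorem 2 applies.
2. The empirical eigenvalue distribution of a suitably scaled symmetric normal matrix converges to the semicircle law.
3. If a random symmetric matrix $\Gamma$ has bounded spectral norm and a distribution invariant under orthogonal conjugation, then the largest element of $\Gamma-(\operatorname{tr}\Gamma/k)I$ in absolute value tends to zero. This is concentration on the sphere together with a union bound.

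*The matrix $S$ at the global maximum.* Let $B=\Lambda_0'A/m$, and write $A=\Lambda_0B+N_\perp$. The elements of $B-I$ are independent normal variables with variance $\sigma^2/(mk)$. The matrix $N_\perp$ is independent of $B$, its distribution is invariant under rotation on the right, and $\Lambda_0'N_\perp=0$.

Let $\Sigma$ be the positive definite square root of $BB'$, and let $T_0=B^{-1}\Sigma$. Then $T_0$ is orthogonal, $T_0=I+O(\sigma)$, and

$$\Sigma=\tfrac12(B+B')+O(\sigma^2).\tag{19}$$

The distribution of $\Sigma$ is invariant under conjugation. Let $s=\operatorname{tr}\Sigma/k=1+O(\sigma)$. By fact 3 and normal tail bounds,

$$AT_0=\Lambda_0\Sigma+N_\perp T_0=s\Lambda_0+Y,$$

where $|Y|_m=O(1)$ and the elements of $Y$ tend uniformly to zero. Since

$$(AT_0)^3=s^3\Lambda_0+\Lambda_0\cdot(3s^2Y+3sY^2)+Y^3,$$

(10) gives $(AT_0)^3=s^3\Lambda_0+o(1)$. Hence $S(AT_0)=s^3\Sigma+o(1)$.

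Write $T^*=T_0e^\Omega$ with $\|\Omega\|_{\rm sp}=O(\sigma)$, and let $S^*=S(AT^*)$. Here $C=I-(\gamma/k)\mathbf{11}'$, so the derivative of $S(\Lambda_0e^{t\Omega})$ at zero is $-\Omega$. The four-linear bounds of section 10.2 give

$$S^*=S(AT_0)-\Omega+O(\sigma)\|\Omega\|_{\rm sp}.$$

Taking skew-symmetric parts shows that $\Omega=o(1)$. Thus

$$S^*=s^3\Sigma+o(1).\tag{20}$$

*The cost of concentration.* Let $\mu$ be the smallest eigenvalue of $\Sigma$, and let $u_0$ be a corresponding unit eigenvector. Up to sign, $u_0$ is uniform on the sphere, so $\|u_0\|_4\to0$. Put

$$t=\sigma^{5/4},\qquad\Gamma=(\Sigma-\mu I+t^2I)^{-1}.$$

The eigenvalues of $\frac12(B+B')-I$ follow a semicircle law of radius $\sigma\sqrt{2/m}$. A fraction $O(\sigma^{3/2})$ of them lie within $O(\sigma^2)$ of its lower endpoint or below it. For the others, (19) shows that the corresponding eigenvalue of $\Sigma-\mu I$ is at least half the distance to that endpoint. The reciprocal of this distance has semicircle mean $O(1/\sigma)$. Therefore

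$$\operatorname{tr}\Gamma/k=O(\sigma^{3/2})/t^2+O(1/\sigma)=O(1/\sigma).$$

Let $u$ be any unit vector with $\|u\|_4^2=t$. Form $w$ from $u$ by setting to zero the elements with $u_i^2<t^2/2$. Then $w$ has at most $2/t^2$ nonzero elements, and $\|w\|^2\ge\|w\|_4^2\ge t/\sqrt2$. By fact 3, $w'\Gamma w=O(1/\sigma)\|w\|^2$, uniformly in $u$. Since

$$\|w\|^4=(u'w)^2\le(u'\Gamma^{-1}u)(w'\Gamma w),$$

there is a constant $c_0>0$ such that

$$u'\Sigma u\ge\mu+c_0\sigma t-t^2.\tag{21}$$

*A region that contains a local maximum.* Let $\mathcal K$ be the compact set of matrices $W=I+X-2uu'$ such that $u$ is a unit vector, $I+X$ is orthogonal, $Xu=0$, and

$$\|X\|\le\sigma,\qquad\|u\|_4^2\le t.$$

Each $W$ is orthogonal, with determinant $-1$ and the simple eigenvalue $-1$. Nearby orthogonal matrices have the same properties, with eigenvector near $u$. Hence $W$ is interior to $\mathcal K$ when both inequalities are strict.

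Let $\Lambda=AT^*$ and $\Delta=\Lambda(W-I)=\Lambda X-2(\Lambda u)u'$. Expanding the fourth powers in (18) and using the convexity of the subtracted function,

$$f(T^*W)\le f(T^*)+(S^*,W-I)+\frac2m\big(\|\Lambda\cdot\Delta\|^2+\|\Delta\|_4^4\big).$$

Because $X+X'=-X'X$, we have $(S^*,X)\le-\frac14\|X\|^2$ and $\|\operatorname{dg}X\|\le\|X\|^2$. Up to a constant factor, the two parts of $\Delta$ may be treated separately in the last term. Since $|\Lambda-\Lambda_0|_m=O(\sigma)$ and $\|\Lambda_0\cdot(\Lambda_0X)\|^2=m\|\operatorname{dg}X\|^2$, the part $\Lambda X$ contributes $O(\sigma^2)\|X\|^2$. Since $\|\Lambda u\|_4^2=O(t+\sigma^2)=O(t)$, the other part contributes at most a constant times

$$\|\Lambda^2\|_{\rm sp}\|\Lambda u\|_4^2\|u\|_4^2+\|\Lambda u\|_4^4\|u\|_4^4=O(t^2).$$

Using (20), uniformly on $\mathcal K$,

$$f(T^*W)\le f(T^*)-2s^3u'\Sigma u-\tfrac18\|X\|^2+O(\sigma^{5/2})+o(1).\tag{22}$$

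On the other hand, by (9) the point $X=0$, $u=u_0$ has value at least $f(T^*)-2s^3\mu-o(1)$. By (22), points with $\|X\|=\sigma$ fall short of this by at least $\frac18\sigma^2-O(\sigma^{5/2})$. By (21) and (22), points with $\|u\|_4^2=t$ fall short by at least $c_0\sigma^{9/4}-O(\sigma^{5/2})$. Both amounts are positive for small $\sigma$.

The maximum over $\mathcal K$ is therefore attained in its interior and gives a local maximizer of $f$. It is not global by (22). Its diagonal elements are $1-O(\sigma)$, so it is not deficient. By Theorem 2, it is reflected. □
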